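# The Barron complexity of a ball, with and without a margin condition

Claude

*Autonomous unpublished manuscript*

## Zusammenfassung

Wir bestimmen, mit welchen Konstanten die euklidische Einheitskugel einen Rand der Barron-Klasse besitzt. Bei $M$ Quadern und Barron-Konstante $C$ ist das Infimum von $M(1+C)$ gleich $d^{(1/2+o(1))d}$ für $d\to\infty$. Wir bestimmen den führenden Exponenten auch dann, wenn die Kugel bis zum Abstand $\mu\le 1/d$ von der Sphäre verändert werden darf.

## Abstract

Risk bounds for sets with Barron boundary are polynomial in the dimension $d$, the number $M$ of rectangles covering the set, and the Barron constant $C$ of its local boundary functions. We ask how large $M$ and $C$ must be for the Euclidean unit ball. We show that the infimum of $M(1+C)$, over all covers and all choices of boundary functions, is $d^{(1/2+o(1))d}$ as $d\to\infty$. The same holds for the unit ball of $\ell^p$, for every fixed $1<p<\infty$. Under a margin condition of width $\mu\le1/d$, the ball may be replaced by any set that agrees with it outside the margin. For $1<p\le2$ we show that the infimum then becomes

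$$d^{O(1)}\cdot\min\Big\{e^{2\sqrt{\log d\,\log(1/\mu)}},\ d^{d/2}\Big\}^{1+o(1)},$$

uniformly in $\mu$.

## Résumé

Nous déterminons pour quelles constantes la boule unité euclidienne possède une frontière de classe Barron. Pour $M$ pavés et une constante de Barron $C$, l'infimum de $M(1+C)$ vaut $d^{(1/2+o(1))d}$ lorsque $d\to\infty$. Nous obtenons aussi l'exposant principal lorsque la boule peut être modifiée jusqu'à une distance $\mu\le1/d$ de la sphère.

## 1 Introduction

### 1.1 Motivation

#### 1.1.1 Sets with Barron Boundary

A circle is not the graph of a function. We can, however, cover a disc by a central square and four rectangles so that, in each rectangle, the circle is a graph over one of the axes. Caragea, Petersen and Voigtlaender [2] built a model for high-dimensional classification on this picture. A set is covered by $M$ rectangles, and in each of them its boundary is a graph that shallow networks approximate at Barron's rate, with constant $C$.

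For such sets, Fourmann [5] states a risk bound of order $\log(n)/n$ for $n$ samples, provided that no sample falls within distance $\mu$ of the boundary. Its constant is polynomial in $d$, $M$, $C$ and $1/\mu$. The bound therefore avoids the curse of dimensionality for those sets whose $M$ and $C$ grow polynomially with $d$.

*Is the Euclidean ball one of these sets?*

One would expect so. The ball is a sublevel set of $\|x\|_2^2$, whose Barron constant is polynomial in $d$. Moreover, $2d+1$ rectangles suffice to write the sphere as a union of graphs of slope at most $\sqrt d$. A dimension-free implicit function theorem for Barron functions would settle the matter.

#### 1.1.2 Margin Condition

Under a margin condition the data cannot distinguish the ball from a set that differs from it only near the sphere. We may then apply the risk bound to the cheapest such set. This raises a second question: *how do the best constants depend on the width of the margin?*

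### 1.2 Related Work

The Barron class comes from [1]. Sets with Barron boundary were introduced in [2] and studied further in [8], and margin conditions were added in [5, 6]. These works treat $M$ and $C$ as given. A piece of a sphere is the synthetic example in the experiments of [6], but we know of no earlier estimate of the best $M$ and $C$ for a ball.

The closest results concern radial functions. Lee et al. [7] construct a radial composition of two functions with polynomial Barron constants whose own constant is at least exponential. Wojtowytsch [13] proves an exponential lower bound on the ReLU Barron norm of bumps with a plateau. He also shows that, in odd dimension, radial functions of finite norm have $(d-1)/2$ derivatives away from the origin. For Fourier transforms, this kind of smoothing goes back to Schwartz [11]. E and Wojtowytsch [3] show that the ReLU Barron space is not preserved by non-affine diffeomorphisms. Width lower bounds for radial targets, including indicators of balls, are found in [4, 10, 9].

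These lower bounds do not apply to our question. A cover may be arbitrary, and its rectangles have no rotational symmetry. Each boundary function is prescribed only on a piece of a shell, which may be very thin, and is free elsewhere. Finally, [2, 5] assume only a rate of approximation by networks, and not a finite Barron norm.

We borrow two tools. One is the observation of Eldan and Shamir [4] that a ridge function times a band-limited window has its spectrum in a tube. The other is the dyadic decomposition from Bernstein's inverse approximation theorem.

### 1.3 Our Contribution

The answer to the first question is no. By Theorem 2.5, the best value of $M(1+C)$ for the unit ball is $d^{(1/2+o(1))d}$. Applied to the ball itself, the bound of [5] thus has a constant of at least $d^{(1-o(1))d}$, whichever cover is used.

The same theorem answers the second question, with the sharp leading constant in the exponent. For $\mu\le1/d$, the cost grows like $\exp(2\sqrt{\log d\log(1/\mu)})$, up to a polynomial in $d$ and a factor $1+o(1)$ in the exponent, until it saturates near $\mu=d^{-d^2/16}$. In particular, it is polynomial in $d$ exactly when $1/\mu$ is.

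The lower bounds hold for every $\ell^p$ ball with $1<p<\infty$. The matching upper bounds hold for all these $p$ without a margin, and for $1<p\le2$ with one.

### 1.4 Outline

Section 2 gives the definitions and the main theorem. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 returns to estimation. One Fourier estimate is proved in Appendix A.

### 1.5 Discussion

Our theorem measures the reach of the model. It does not say that balls are hard to learn, since Euclidean balls have VC dimension $d+1$. It shows that being locally a Barron *graph* can cost super-exponentially more than being a Barron *level set*. It also gives the margin a second role: besides speeding up estimation, an inverse-polynomial margin brings the ball into the model at polynomial cost.

The results are asymptotic in $d$. For $p>2$ and $\mu>0$ we do not claim that the lower bound is sharp.

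### 1.6 Notations

- We fix $p\in(1,\infty)$ and write $B=\{x\in\mathbb R^d:\|x\|_p\le1\}$.
- The letters $K$ and $c$ denote large and small positive constants. They depend only on $p$ and may change from line to line. We always assume that $d$ is large enough in terms of $p$.
- We set $L=\lceil\log d\rceil$ and $\varepsilon_d=\log\log d/\log d$. The logarithm in base $d$ is $\log_d$.
- The vector $x^i$ is $x$ without its $i$-th coordinate. Rectangles are closed and axis-parallel, and distances are Euclidean.
- A *ridge function* is a function $g(\langle w,\cdot\rangle)$ with $g$ continuous. The Fourier transform is unitary, and $\mathrm i$ is the imaginary unit.

## 2 General Framework

We first recall the objects of [2, 5]. Let $X\subset\mathbb R^{d-1}$ be bounded with nonempty interior. For $x_0\in X$, put

$$|\xi|_{X,x_0}=\sup_{x\in X}|\langle\xi,x-x_0\rangle|,\qquad \vartheta(X,x_0)=\sup_{\xi\ne0}\frac{\|\xi\|_\infty}{|\xi|_{X,x_0}}.$$

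If $X$ contains a cube of side $h$, then $\vartheta(X,x_0)\le2/h$.

**Definition 2.1.** [[2], Definitions 2.1 and 3.1] A function $f:X\to\mathbb R$ belongs to the *Barron class* $\mathcal B_C(X,x_0)$ if $|f(x_0)|\le C$ and, for some measurable $F$,

$$f(x)=f(x_0)+\int\big(e^{\mathrm i\langle x,\xi\rangle}-e^{\mathrm i\langle x_0,\xi\rangle}\big)F(\xi)\,d\xi,\qquad\int|\xi|_{X,x_0}|F(\xi)|\,d\xi\le C.$$

It belongs to the *Barron approximation set* $\mathcal{BA}_C(X)$ if, for every $N\ge1$, some shallow ReLU network with $N$ hidden neurons approximates it uniformly within $C\sqrt{d-1}\,N^{-1/2}$, with weights and biases bounded by

$$\sqrt C\,\Big(5+\inf_{x_0\in X}\big[\|x_0\|_1+\vartheta(X,x_0)\big]\Big).$$

**Proposition 2.2.** [[2], Proposition 2.2] *Every $f\in\mathcal B_C(X,x_0)$ is uniformly approximated within $K\sqrt d\,CN^{-1/2}$ by a shallow ReLU network with $8N$ hidden neurons, whose weights and biases are at most $(5+\vartheta(X,x_0))(1+\|x_0\|_1)\sqrt C$.*

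**Definition 2.3.** [[2], Definition 3.3] A compact set $\Omega$ belongs to $\mathcal{BB}_{C,M}(\mathbb R^d)$ if it is covered by $M$ rectangles with disjoint interiors, and each such rectangle $Q$ satisfies

$$\Omega\cap Q=\{x\in Q:\theta x_i\le b(x^i)\}$$

for some index $i$, sign $\theta$ and function $b\in\mathcal{BA}_C(Q^i)$. Here $Q^i=\{x^i:x\in Q\}$.

We now introduce the quantity to be computed.

**Definition 2.4.** Let $\mu\ge0$. A compact set $\Omega$ is a *$\mu$-substitute* for $B$ if $\mathbb 1_\Omega(x)=\mathbb 1_B(x)$ whenever $\operatorname{dist}(x,\partial B)>\mu$. The *Barron complexity of $B$ at margin $\mu$* is

$$\mathfrak C_p(d,\mu)=\inf\big\{M(1+C):\ \mathcal{BB}_{C,M}(\mathbb R^d)\text{ contains a $\mu$-substitute for }B\big\}.$$

The only $0$-substitute is $B$ itself.

**Theorem 2.5.** *Let $1<p<\infty$. There are $K$ and $d_0$, depending only on $p$, with the following property. For $d\ge d_0$ and $0\le\mu\le1/d$, set*

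$$\Lambda=\min\Big\{2\sqrt{\log_d(1/\mu)},\ \frac d2\Big\},$$

*so that $\Lambda=d/2$ when $\mu=0$. Then*

$$\mathfrak C_p(d,\mu)\ge d^{(1-K\varepsilon_d)\Lambda-K}.\tag{1}$$

*If $\mu=0$ or $p\le2$, then also*

$$\mathfrak C_p(d,\mu)\le d^{(1+K\varepsilon_d)\Lambda+K}.\tag{2}$$

*Remark:* The two endpoints behave differently. The cube belongs to $\mathcal{BB}_{1,1}$, with $b=1$. The $\ell^1$ ball belongs to $\mathcal{BB}_{2d,2}$, with $b(y)=1-\|y\|_1$, which is a network with $2(d-1)$ neurons. So among the $\ell^p$ unit balls with fixed $p\in[1,\infty]$, exactly the two polytopes have polynomial constants.

## 3 A Lower Bound for Every Cover

The idea is to average a boundary function over the level sets of $\sum_j|y_j|^p$. These level sets are curved, so the average of any function in $\mathcal{BA}_C$ has controlled derivatives up to an order close to $d/2$. For the ball, the average must follow a $p$-th root on some interval, and the derivatives of a root grow factorially.

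We begin with the smoothing effect. Let $\omega_0$ be the multiple of $e^{-1/(1-z^2)}\mathbb 1_{|z|<1}$ with $\|\omega_0\|_2=1$. On $\mathbb R^r$, let $\omega(z)=\prod_l\omega_0(z_l)$.

**Proposition 3.1.** *Let $r\ge2$, $\Gamma,W\ge1$ and $\kappa>0$. Assume the following.*

*i) The function $f:[-1,1]^r\to[-\Gamma,\Gamma]$ is, for every $N\ge1$, uniformly within $\Gamma N^{-1/2}$ of a sum $\Psi_N$ of at most $2N$ ridge functions, each bounded by $W$ on the cube.*

*ii) The phase is $\psi(z)=\sum_l\psi_l(z_l)$, with $\psi_l$ real and smooth on $[-1,1]$ and $\psi_l''\ge\kappa_l>0$. The product of any $r-1$ of the $\kappa_l$ is at least $\kappa^{r-1}$.*

*Then, for all $\lambda\in\mathbb R$,*

$$\Big|\int f\,\omega^2e^{-\mathrm i\lambda\psi}\,dz\Big|\le(KL^2)^{r+1}\,\Gamma\,W^{1/L}\,\max\{1,|\lambda|\kappa\}^{-(r-1)(1/2-3/L)}.$$

The proof is in Appendix A. Next we need a point of the sphere that lies deep inside its rectangle. After rescaling, the substitution $t_j=x_j^p$ turns a piece of the sphere into

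$$H=\Big\{t\in[\tfrac12,\tfrac32]^d:\sum_jt_j=d\Big\}.$$

**Proposition 3.2.** *Suppose that $M\le d^d$ rectangles contained in $[\frac12,\frac32]^d$ cover $H$. Then one of them contains a box $\prod_j[t_j-h_j,t_j+h_j]$ with $t\in H$ and*

$$\frac1{16Md^2}\le h_j\le\frac12\quad\text{for all }j,\qquad\prod_{j=1}^dh_j\ge M^{-1}d^{-K\varepsilon_dd}.$$

*Proof.* Draw $t$ uniformly from $H$. A sum of $d-1$ independent uniform variables on $[-\frac12,\frac12]$ has a symmetric unimodal density, so it lies in $[-\frac12,\frac12]$ with probability at least $1/d$. Hence any $d-1$ coordinates of $t$ are uniform on a set of volume at least $1/d$. Their joint density is at most $d$, and so is the density of each single coordinate.

Let $\eta=1/(16Md^2)$. The probability that some $t_j$ is within $\eta$ of an endpoint of the $j$-th side of some rectangle is at most $2Md\cdot2\eta d=1/4$.

Degenerate rectangles have probability zero and can be ignored. For $t\in Q$, let $h_j^Q(t)$ be the distance from $t_j$ to the nearest endpoint of the $j$-th side of $Q$. Put $\alpha=1-1/L$ and $\alpha'=\alpha(d-1)/d$. Omitting the largest $h_j^Q$ shows that

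$$\prod_j(h_j^Q)^{-\alpha'}\le\sum_{j_0=1}^d\ \prod_{j\ne j_0}(h_j^Q)^{-\alpha}.$$

The integral of $(h_j^Q)^{-\alpha}$ over the $j$-th side is at most $2L$. Therefore

$$\mathbb E\sum_Q\mathbb 1_Q(t)\prod_j(h_j^Q)^{-\alpha'}\le Md^2(2L)^{d-1}.$$

By Markov's inequality, the sum is at most twice this bound with probability at least $1/2$. So some $t$ satisfies both requirements. We take a rectangle $Q$ containing it and set $h_j=h_j^Q(t)$. The product bound follows from $1/\alpha'\le1+K/L$ and $M\le d^d$. □

**Theorem 3.3.** *Inequality (1) holds for every $1<p<\infty$.*

*Proof.* Let $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ be a $\mu$-substitute for $B$, and write

$$\mu=d^{-a},\qquad M=d^m,\qquad1+C=d^{\ell}.$$

Replacing $\mu$ by $\max\{\mu,d^{-d^2}\}$ does not change $\Lambda$, so we may assume $\mu>0$. We may also assume $a\ge10$ and $m\le d/2$, since the claim is trivial otherwise. The proof has five steps.

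**Step 1: choosing a rectangle.** Dilate $\Omega$ and its cover by $R=d^{1/p}/(1-2\sqrt d\mu)\in[2,d]$, and put $\tau=d^2\mu$. Since $\|\cdot\|_p\le\sqrt d\,\|\cdot\|_2$, the definition of a substitute gives

$$\|x\|_p^p\le d\implies x\in R\Omega,\qquad\|x\|_p^p\ge d+\tau\implies x\notin R\Omega.\tag{3}$$

In the positive orthant, the substitution $t_j=x_j^p$ maps rectangles to rectangles. By (3), the images of the dilated rectangles, intersected with $[\frac12,\frac32]^d$, cover $H$. Let $t$, $(h_j)$ and a rectangle be given by Proposition 3.2. In this rectangle, $R\Omega$ is described by $\theta x_i\le b(x^i)$, where $b=Rb_0(\cdot/R)$ and $b_0\in\mathcal{BA}_C$.

Write $h_i=d^{-m_0}$, so that $0<m_0\le m+3$. The order of the derivative we will use is

$$k=\min\Big\{\Big\lfloor\frac{a-2}{m_0+1}\Big\rfloor,\ \Big\lfloor\Big(\frac12-\frac5L\Big)d\Big\rfloor\Big\}.$$

It is enough to prove

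$$(1+2/L)(m+\ell)\ge m_0+(1-K\varepsilon_d)k-K.\tag{4}$$

Indeed, the inequality of arithmetic and geometric means gives

$$m_0+k\ge\min\big\{2\sqrt{a-2}-2,\ (\tfrac12-\tfrac5L)d-1\big\},$$

and (1) follows. For $k<2$, inequality (4) follows from $m_0\le m+3$. We therefore assume $k\ge2$. The choice of $k$ gives

$$\tau\le(h_i/d)^k.\tag{5}$$

**Step 2: the boundary function on a shell.** Define

$$Y=\{(y_j)_{j\ne i}:y_j>0,\ |y_j^p-t_j|\le h_j/2\},\qquad u(y)=\sum_{j\ne i}(y_j^p-t_j),$$

and $g(u)=(t_i-u)^{1/p}$. Suppose that $y\in Y$ and $|u(y)|\le h_i/2$. Consider the two points above $y$ with $x_i^p=t_i-u(y)$ and $x_i^p=t_i-u(y)+\tau$. Both are interior to our rectangle. By (3), the first belongs to $R\Omega$ and the second does not. Thus $\theta=1$ and

$$|b(y)-g(u(y))|\le2\tau\qquad\text{for }y\in Y,\ |u(y)|\le h_i/2.\tag{6}$$

Let $\Phi_N$ be the dilated networks of Definition 2.1, so that $|b-\Phi_N|\le d^2CN^{-1/2}$. On the set in (6) we have $|\Phi_1|\le d^2C+2$. Let $\widetilde\Phi_1$ be $\Phi_1$ with its values truncated at $\pm(d^2C+2)$, and put

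$$f=b+\widetilde\Phi_1-\Phi_1.$$

Then (6) also holds for $f$, and $|f|\le\Gamma:=2d^2(1+C)$ on all of $Y$. The difference $\widetilde\Phi_1-\Phi_1$ is a single ridge function. So $f$ is within $\Gamma N^{-1/2}$ of a sum of $N+1$ ridge functions, where the output bias is absorbed in one of them.

The set $Y/R\subset[0,1]^{d-1}$ contains a cube of side $2/(Md^4)$. The weights of the undilated networks are therefore at most $2Md^4\sqrt C$. It follows that each of these ridge functions is bounded on $Y$ by

$$W:=d^{11}M^2(1+C).$$

**Step 3: moving the coordinates in blocks.** We restrict $f$ to about $2k$ variables while keeping the curvature of a constant fraction of the coordinates. Set

$$d'=d-1-\lceil d/L\rceil,\qquad r=1+\Big\lceil\frac{k+2}{1/2-3/L}\Big\rceil,\qquad s=\lfloor d'/r\rfloor.$$

Then $2k+1\le r\le\min\{6k,d'\}$ and $ks\ge d/13$.

Order the indices $j\ne i$ by decreasing $h_j$. Let $I_0$ consist of the first $\lceil d/L\rceil$ indices, and let $I_1,\dots,I_r$ be the next $r$ blocks of $s$ indices each. Let $\bar h$ be the geometric mean of the $d'$ numbers $h_j$ with $j\notin I_0\cup\{i\}$. Since $\bar h^{d'}\ge\prod_{j\ne i}h_j$, Proposition 3.2 gives

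$$\log_d(1/\bar h)\le\frac{m-m_0}d+K\varepsilon_d.\tag{7}$$

In particular, $\bar h\ge d^{-2/3}$.

For $z_0\in[-1,1]$ and $z\in[-1,1]^r$, define $y(z_0,z)$ by

$$y_j=t_j^{1/p}+\begin{cases}c_0h_jz_0&\text{if }j\in I_0,\\ c_1h_jz_l/L&\text{if }j\in I_l,\ 1\le l\le r,\\0&\text{otherwise.}\end{cases}$$

For small constants $c_1\le c_0$, this point lies in $Y$. We can write

$$u(y(z_0,z))=\psi_0(z_0)+\psi(z),\qquad\psi(z)=\sum_{l=1}^r\psi_l(z_l),$$

where $\psi_0,\dots,\psi_r$ are increasing and vanish at $0$.

On $[\frac12,\frac32]$, the first two derivatives of $x^p$ lie between positive constants. With $h_*=\min_{j\in I_0}h_j\ge\bar h$, we get

$$|\psi_0(\pm1)|\ge c\,c_0\,dh_*/L=:2Z,\qquad|\psi|\le Kc_1\,dh_*/L.$$

We fix $c_1$ so small that $|\psi|\le Z$. Note that $1\le Z\le d$.

For $l\ge1$ we have

$$\psi_l''\ge\frac c{L^2}\sum_{j\in I_l}h_j^2\ge\frac{cs}{L^2}\Big(\prod_{j\in I_l}h_j\Big)^{2/s}=:\kappa_l.$$

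All $h_j$ are at most $1$, and their geometric mean over $I_1\cup\dots\cup I_r$ is at least $\bar h$. Hence assumption ii) of Proposition 3.1 holds with

$$\kappa=csL^{-2}\,\bar h^{2r/(r-1)}\ge d^{-2}.$$

Using $ks\ge d/13$ and $2k\le r-1$, we obtain

$$(k\kappa)^k\ge d^{-1}\big(cd\bar h^2/L^2\big)^k.\tag{8}$$

**Step 4: averaging over level sets.** Let $f_v(z)=f(y(\psi_0^{-1}(v),z))$ for $|v|\le2Z$, and let $f_v=0$ otherwise. Define

$$A(u)=\int f_{u-\psi(z)}(z)\,\omega(z)^2\,dz,\qquad u\in\mathbb R.$$

If $|u|\le h_i/2$, then $|u-\psi(z)|\le2Z$ for every $z$. In that case $A(u)$ is an average of $f$, under a probability measure, over points with $u(y)=u$. So (6) gives

$$|A(u)-g(u)|\le2\tau\qquad\text{for }|u|\le h_i/2.\tag{9}$$

On the other hand, Fubini's theorem yields

$$\int A(u)e^{-\mathrm i\lambda u}\,du=\int_{-2Z}^{2Z}e^{-\mathrm i\lambda v}\int f_v\,\omega^2e^{-\mathrm i\lambda\psi}\,dz\,dv.$$

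For fixed $z_0$ the map $z\mapsto y(z_0,z)$ is affine, so each $f_v$ satisfies assumption i) of Proposition 3.1. Our choice of $r$ makes the decay exponent at least $k+2$. Moreover,

$$\int|\lambda|^k\max\{1,|\lambda|\kappa\}^{-k-2}\,d\lambda\le4\kappa^{-k-1}.$$

By Fourier inversion, $A$ agrees almost everywhere with a $C^k$ function. We call this function $A$ again. It still satisfies (9), and

$$\sup|A^{(k)}|\le d^K(KL^2)^{7k}(1+C)^{1+1/L}M^{2/L}\kappa^{-k}.\tag{10}$$

**Step 5: comparing derivatives.** On $[-h_i/2,h_i/2]$ we have

$$|g^{(k)}|\ge c\,(k-2)!\,(2/3)^k\ge(c_2k)^k$$

for a constant $c_2>0$. This uses $1<p<\infty$. Take the $k$-th finite difference of $A$ and of $g$ across this interval, with step $h_i/k$. The mean value theorem for finite differences, (9) and (5) give

$$\sup|A^{(k)}|\ge(c_2k)^k-2\tau(2k/h_i)^k\ge\tfrac12(c_2k)^k.$$

Together with (10) and (8), this shows that

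$$(1+C)^{1+1/L}M^{2/L}\ge d^{-K}\big(cd\bar h^2/L^{16}\big)^k.$$

Taking logarithms and using (7), we find

$$\ell+\frac{\ell+2m}L\ge(1-K\varepsilon_d)k-\frac{2k}d(m-m_0)-K.$$

Since $2k\le d$ and $m-m_0+3\ge0$, we have $\frac{2k}d(m-m_0)\le m-m_0+3$. This proves (4). □

*Remark:* The description of $\Omega$ was used only at interior points of a rectangle. The bound therefore also holds if neighbouring pieces are allowed to disagree on their common faces.

## 4 Covers Attaining the Bound

Our boundary functions will lie in the Barron class itself. Consider functions $f(y)=\int e^{\mathrm i\langle\xi,y\rangle}d\pi(\xi)$, where the complex measure $\pi$ is a multiple of $\delta_0$ plus an integrable density. Put

$$\|f\|_{\mathbb A}=\int d|\pi|,\qquad\|f\|_*=\int\Big(1+\frac{\|\xi\|_1}d\Big)d|\pi|(\xi).$$

Both norms are submultiplicative, for ordinary products and for tensor products.

Let $\rho=d^{-1/p}$ and $[-\rho,\rho]^{d-1}\subset X\subset[-1,1]^{d-1}$. A real $f$ with $\|f\|_*\le D$ belongs to $\mathcal B_{dD}(X,0)$, and $\vartheta(X,0)\le d$. Proposition 2.2 then gives

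$$f\in\mathcal{BA}_{Kd^3D}(X),\tag{11}$$

where we use the zero network when fewer than eight neurons are allowed.

Both constructions rely on the same kind of cover.

**Proposition 4.1.** *Let $\varphi$ be even, continuous and strictly increasing on $[0,\infty)$, with $\varphi(x)=|x|^p$ for $|x|\le\rho$ and for $|x|\ge1$. Let $1/d=t_0<\dots<t_J=1$. For $1\le\nu\le J$, let $G_\nu:(-\infty,1]\to\mathbb R$ equal $\varphi^{-1}$ on $[t_{\nu-1},t_\nu]$. Assume that $G_\nu<\varphi^{-1}(t_{\nu-1})$ to the left of this interval and $G_\nu\ge\varphi^{-1}(t_\nu)$ to its right. If, for some $D\ge1$, all the functions*

$$b_\nu(y)=G_\nu\Big(1-\sum_{j=1}^{d-1}\varphi(y_j)\Big)$$

*satisfy $\|b_\nu\|_*\le D$, then $\Omega_\varphi=\{x:\sum_j\varphi(x_j)\le1\}$ belongs to $\mathcal{BB}_{Kd^3D,\,2dJ+1}(\mathbb R^d)$.*

*Proof.* The cube $[-\rho,\rho]^d$ lies in $\Omega_\varphi$, and there we take $b=1$. We cover the rest of $[-1,1]^d$ by the rectangles

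$$[-\rho,\rho]^{i-1}\times\theta\,[\varphi^{-1}(t_{\nu-1}),\varphi^{-1}(t_\nu)]\times[-1,1]^{d-i},$$

where $1\le i\le d$, $\theta=\pm1$ and $1\le\nu\le J$. All these rectangles have disjoint interiors. On the one indexed by $(i,\theta,\nu)$, the assumptions on $G_\nu$ show that $x\in\Omega_\varphi$ if and only if $\theta x_i\le b_\nu(x^i)$. We conclude with (11). □

We first treat the ball itself.

**Theorem 4.2.** *For $1<p<\infty$, the ball $B$ belongs to $\mathcal{BB}_{C,2d+1}(\mathbb R^d)$ with $C\le(Kd)^{d/2}$.*

*Proof.* Let $k=\lceil d/2\rceil+3$. Convolving the indicator of $[\frac34,d+\frac14]$ with $k+1$ centred uniform densities of width $1/(2k+2)$ gives a function $\chi$ with values in $[0,1]$. It equals $1$ on $[1,d]$, vanishes outside $[\frac12,d+\frac12]$, and satisfies $|\chi^{(j)}|\le(Kk)^j$ for $j\le k$. We apply Proposition 4.1 with $\varphi=|x|^p$, $J=1$ and $G_1(t)=\chi(dt)\,t^{1/p}$, extended by zero for $t\le0$.

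Let $F(s)=\chi(s)(s/d)^{1/p}e^{-s}$. Cauchy's estimates on discs of radius $1/4$ and the Leibniz rule give $|F^{(k)}|\le(Kk)^k$. Hence

$$|\widehat F(\lambda)|\le d\,(Kk)^k(1+|\lambda|)^{-k}.$$

Since $G_1(t)=e^{dt}F(dt)$, Fourier inversion yields

$$b_1(y)=\frac1{\sqrt{2\pi}}\int\widehat F(\lambda)\,e^{(1+\mathrm i\lambda)d}\prod_{j=1}^{d-1}U_\lambda(d^{1/p}y_j)\,d\lambda,\qquad U_\lambda(z)=e^{-(1+\mathrm i\lambda)|z|^p}.\tag{12}$$

The Carlson–Beurling inequality $\|U\|_{\mathbb A}\le K\|U\|_2^{1/2}\|U'\|_2^{1/2}$ gives $\|U_\lambda\|_{\mathbb A}\le K(1+|\lambda|)^{1/2}$. Next, write

$$U_\lambda'(z)=-p(1+\mathrm i\lambda)\cdot\Big[\operatorname{sign}(z)|z|^{p-1}e^{-|z|^p/2}\Big]\cdot e^{-(1/2+\mathrm i\lambda)|z|^p}.$$

The function in brackets and its derivative lie in $L^q$ for some $q\in(1,2]$. Its $\mathbb A$-norm is thus finite, by the Hausdorff–Young and Hölder inequalities. The last factor is estimated like $U_\lambda$. So $\|U_\lambda'\|_{\mathbb A}\le K(1+|\lambda|)^{3/2}$.

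The product in (12) therefore has $*$-norm at most $dK^d(1+|\lambda|)^{(d+1)/2}$. As $k-(d+1)/2>1$, we can integrate in $\lambda$ and obtain $\|b_1\|_*\le(Kd)^{d/2}$. □

With a margin, we can replace the root by polynomials on thin slabs. Thinner slabs need more rectangles but allow a lower degree, and each degree costs a factor of order $d$.

**Theorem 4.3.** *Let $1<p\le2$ and $\mu=d^{-a}$ with $1\le a<\infty$. For every real $m\ge1$, the ball has a $\mu$-substitute in $\mathcal{BB}_{C,M}(\mathbb R^d)$ with*

$$M\le d^{m+4},\qquad C\le d^K(Kd)^{a/m}.$$

*Proof.* Let $\eta=d^{-m-1}$, and let $k$ be the even integer in $[a/m+12,\ a/m+14)$. Divide $[1/d,1]$ into $J=\lceil d/\eta\rceil$ equal intervals. Then $2dJ+1\le d^{m+4}$.

**Step 1: an increasing polynomial for each interval.** Fix $\nu$ and use the variable $v(t)=d(e^{t-t_{\nu-1}}-1)$. It maps $[t_{\nu-1},t_\nu]$ onto $[0,v_1]$, where $\eta/4\le v_1\le2\eta$. In this variable, $t^{1/p}$ becomes

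$$S(v)=\big(t_{\nu-1}+\log(1+v/d)\big)^{1/p}.$$

Put $\alpha=S'(0)\in(0,1]$. Since $t_{\nu-1}\ge1/d$, the function $S'/\alpha$ is holomorphic and bounded by $3$ on $|v|\le1/4$. Thus $S'/\alpha=1+\sum_{j\ge1}\gamma_jv^j$ with $|\gamma_j|\le12^j$. Define a polynomial $P_0$ by $P_0(0)=S(0)$ and

$$P_0'(v)=\alpha\Big(1+\sum_{1\le j<k}\gamma_jv^j+(36v)^k\Big).$$

The middle sum is at most $\frac12\max\{1,(36v)^k\}$ in absolute value. Hence

$$P_0'(v)\ge\tfrac\alpha2\big(1+(36v)^k\big)\qquad\text{for all }v\in\mathbb R.\tag{13}$$

On $[0,v_1]$ we have $|(P_0-S)^{(j)}|\le\alpha K^k\eta^{k+1-j}$ for $j=0,1,2$. Choose $q_2$ and $q_3$ so that $P=P_0+q_2v^2+q_3v^3$ has the same value and derivative as $S$ at $v_1$. Solving these two equations gives

$$|q_2|,|q_3|\le\alpha\delta,\qquad\text{where }\delta:=K^k\eta^{k-2}\le\mu d^{-9}.$$

By (13), $P$ is still strictly increasing on $\mathbb R$. It has degree $k+1$ and coefficients at most $K^k$. On $[0,v_1]$, the function $P-S$ and its first two derivatives are at most $K\delta$ in absolute value.

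We set $G_\nu(t)=P(v(t))$. This function is strictly increasing on $\mathbb R$, and it matches $t^{1/p}$ to first order at $t_{\nu-1}$ and at $t_\nu$.

**Step 2: gluing.** Let $\varphi$ be the even function whose inverse on $[0,\infty)$ equals $G_\nu$ on $[t_{\nu-1},t_\nu]$ and equals $t^{1/p}$ outside $[1/d,1]$. The difference $\varphi^{-1}-t^{1/p}$ and its first two derivatives are bounded by $Kd^2\delta$. On $[1/d,1]$, the derivative of $t^{1/p}$ is at least $1/p$, and its $j$-th derivative is bounded by $Kd^j$ for $j\le3$.

The formulas for the derivatives of an inverse function now show that $\varphi-|x|^p$ is $C^1$ and piecewise $C^2$, is supported in $\rho\le|x|\le1$, and satisfies

$$\big|(\varphi-|x|^p)^{(j)}\big|\le d^7\delta\le\mu/d^2,\qquad j=0,1,2.\tag{14}$$

If $\Omega_\varphi$ and $B$ disagree at $x$, then $|\|x\|_p^p-1|\le\mu/d$. So $x$ is within distance $\mu$ of $x/\|x\|_p\in\partial B$. Hence $\Omega_\varphi$ is a $\mu$-substitute.

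**Step 3: bounding the norms.** For $1<p\le2$, the function $e^{-|x|^p}$ is the characteristic function of a symmetric stable law, which has a density and a finite first moment. Thus $\|e^{-|x|^p}\|_*\le1+K/d$ in one variable. By (14), the difference $e^{-\varphi}-e^{-|x|^p}$ has Sobolev $H^2$ norm at most $K/d$. By Cauchy–Schwarz, its $*$-norm is at most $K/d$ as well.

Consequently $E(y)=\prod_je^{-\varphi(y_j)}$ satisfies $\|E\|_*\le(1+K/d)^d\le K$. Finally,

$$b_\nu=P\big(d(e^{1-t_{\nu-1}}E-1)\big),$$

so $\|b_\nu\|_*\le(Kd)^{k+1}$. Proposition 4.1 completes the proof. □

*Proof of Theorem 2.5.* Inequality (1) is Theorem 3.3. If $\Lambda=d/2$, then (2) follows from Theorem 4.2. Otherwise it follows from Theorem 4.3 with $m=\sqrt a$. □

## 5 Related Estimation Bounds

Let $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$, and suppose that the data almost surely lie at distance more than $\mu$ from $\partial\Omega$. Up to an absolute constant, the leading term of the risk bound stated in [[5], Theorem 4.3] is

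$$\frac{\log n}n\,d^2\,M^2N\log(dMN),\qquad\text{where $N$ is an integer with }N>\frac{9(d-1)C^2}{\mu^2}.$$

We can now estimate the factor $M^2N$ when the labels come from a ball.

**Corollary 5.1.** *Let $1<p<\infty$, let $d$ be large, and let $0<\mu\le1/d$. Suppose that the data almost surely lie at distance more than $\mu$ from $\partial B$.*

*i) For every representation $B\in\mathcal{BB}_{C,M}(\mathbb R^d)$ and every admissible $N$,*

$$M^2N\ge d^{(1-K\varepsilon_d)d}.$$

*ii) If $p\le2$, there is a set $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ that almost surely gives the same labels as $B$, satisfies the margin condition with $\mu/2$, and admits an $N$ for that margin with*

$$M^2N\le d^K\mu^{-2}\exp\Big((4+K\varepsilon_d)\sqrt{\log d\,\log(1/\mu)}\Big).$$

*Proof.* For i), we have $N\ge\max\{1,C^2\}\ge(1+C)^2/4$. So $M^2N\ge\mathfrak C_p(d,0)^2/4$, and (1) applies.

For ii), take the $(\mu/2)$-substitute of Theorem 4.3 with $m=\sqrt{\log_d(2/\mu)}$. Its boundary lies within $\mu/2$ of $\partial B$, hence at distance more than $\mu/2$ from the data. The least admissible $N$ is at most $37d(1+C)^2/\mu^2$, and the bounds on $M$ and $C$ give the claim. □

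## A Proof of Proposition 3.1

The spectrum of $\omega e^{\mathrm i\lambda\psi}$ is spread out, while that of a windowed ridge function is essentially confined to a tube, as in [4]. A union of $N$ tubes costs a factor $\sqrt N$ in the Cauchy–Schwarz inequality. The approximation rate $N^{-1/2}$ cancels this factor at every dyadic scale.

*Proof.* The integral is at most $\Gamma$ in absolute value, so we may assume that

$$X:=(|\lambda|\kappa)^{r-1}>1.$$

By truncating their values, we may also assume that all the ridge functions are bounded by $W$ on $\mathbb R^r$.

Let $e=\omega e^{\mathrm i\lambda\psi}$, so that the integral equals $\langle\omega f,e\rangle$. The function $e$ is a tensor product of functions $e_l$ with $\|e_l\|_2=1$. Van der Corput's lemma [[12], Chapter VIII, §1.2] states that $|\int\omega_0e^{\mathrm i\phi}|\le K(\min|\phi''|)^{-1/2}$ for a smooth real phase $\phi$ on $[-1,1]$. Hence

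$$\|\widehat e_l\|_\infty^2\le\frac K{|\lambda|\kappa_l}.\tag{15}$$

**First step: a band-limited window.** The standard estimate $\|\omega_0^{(j)}\|_\infty\le(Kj^2)^j$ for $j\ge1$ implies

$$\|\beta^L\widehat\omega\|_2\le(KL^2)^{Lr},\qquad\text{where }\beta(\xi)=\prod_l(1+|\xi_l|).$$

Put $\delta=1/(6X^2W)$ and $T=(KL^2)^r\delta^{-1/L}$, with the same $K$. Let $\widetilde\omega$ have Fourier transform $\widehat\omega\,\mathbb 1_{\beta\le T}$. Then $\|\omega-\widetilde\omega\|_2\le\delta$.

If $g$ is bounded and continuous, the Fourier transform of $\widetilde\omega\cdot g(\langle w,\cdot\rangle)$ vanishes outside the tube

$$\mathcal T_w=\{\beta\le T\}+\mathbb Rw.$$

For a Schwartz function $g$, this follows from Fourier inversion. A general $g$ is a bounded pointwise limit of Schwartz functions, and the products then converge in $L^2$. For a constant ridge function, any $w\ne0$ can be used.

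**Second step: the mass of a tube.** Normalize $w$ so that $\|w\|_\infty=|w_{l_0}|=1$. The set $D=\{\beta\le2^rT\}$ has volume at most $4^rT^2\int\beta^{-2}=8^rT^2$. Since $\beta(\xi+\zeta)\le\beta(\xi)\beta(\zeta)$, for each $\xi\in\mathcal T_w$ the set $\{t:\xi-tw\in D\}$ has length at least $1$. Therefore

$$\int_{\mathcal T_w}|\widehat e|^2\le\int_D\int_{\mathbb R}|\widehat e(\zeta+tw)|^2\,dt\,d\zeta\le\frac{K^rT^2}X=:V.$$

In the last inequality we integrated the factor $l_0$ over $t$ and applied (15) to the other $r-1$ factors.

**Third step: summing over dyadic widths.** Let $J=\lceil\log_2X\rceil$. Put $\Delta_0=\Psi_1$ and $\Delta_j=\Psi_{2^j}-\Psi_{2^{j-1}}$ for $1\le j\le J$. Each $\Delta_j$ is a sum of at most $3\cdot2^j\le6X$ ridge functions. It is bounded by $3\Gamma2^{-j/2}$ on the cube and by $6XW$ everywhere. It follows that

$$\|(\omega-\widetilde\omega)\Delta_j\|_2\le\frac1X,\qquad\|\widetilde\omega\Delta_j\|_2\le5\Gamma2^{-j/2}.$$

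The spectrum of $\widetilde\omega\Delta_j$ lies in at most $3\cdot2^j$ tubes. By Plancherel's theorem and Cauchy–Schwarz,

$$|\langle\omega\Delta_j,e\rangle|\le\frac1X+5\Gamma2^{-j/2}\,(3\cdot2^jV)^{1/2}\le\frac1X+9\Gamma V^{1/2}.$$

The remainder $f-\Psi_{2^J}$ contributes at most $\Gamma X^{-1/2}$. Finally,

$$V^{1/2}\le(KL^2)^r\,W^{1/L}X^{-1/2+2/L},\qquad J+1\le2LX^{1/L}.$$

Summing over $j$ gives

$$|\langle\omega f,e\rangle|\le(KL^2)^{r+1}\,\Gamma\,W^{1/L}X^{-1/2+3/L},$$

which is the claimed bound. □
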